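\documentclass{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Near-Optimal Distributed Stochastic Zeroth-Order Optimization with Compressed Communication: Rounds, Queries and Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that see only function values and exchange only compressed messages face two information bottlenecks. We determine their joint cost for smooth convex stochastic constrained optimization. With $n$ agents, dimension $d$, network diameter $D$ and compression factor $\omega$, our method has error $\mathcal O(\sigma\sqrt{d/(nT)})+\widetilde{\mathcal O}((d/\sqrt n+D/\omega)^2/T^2)$ after $T$ rounds and a short burn-in. This improves the rate $\mathcal O(d^2/(\omega^2\sqrt T))$ of Hua, Liu, Hong and Ren. Over $B$-bit links, $D/\omega$ is replaced by $D+d/B$. In high dimension, each term is necessary up to logarithms for all randomized algorithms. The main tool is an information lower bound that applies to queries and messages alike. It shows that even agents who know their own functions exactly must exchange $\Omega(d\sqrt{n/\varepsilon})$ bits to reach accuracy $\varepsilon$.
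\end{abstract}

\section{Introduction}
In distributed convex optimization, a network of agents minimizes the average of private losses. When the losses come from simulators or experiments, gradients must be estimated from function values. Zeroth-order (ZO) methods with two evaluations per sample are well understood for one agent \cite{nesterov,duchi} and have been extended to networks \cite{yuan}.

Limited bandwidth is a second obstacle, usually met by compressing messages \cite{choco}. Hua, Liu, Hong and Ren \cite{hua} combined the two settings. Theorem~1 and Corollary~1 of their paper bound the cumulative error of their algorithm Com-DSZO by $\mathcal O(d^2\sqrt T/\omega^2)$ on smooth convex problems. Later work on compressed online optimization has a milder dependence on $\omega$, but it treats adversarial losses and keeps $\omega$ and the network in the leading term for Lipschitz losses with gradient feedback \cite{yang,zhou}. With gradients and exact communication, Kluger, Attia and Koren \cite{kluger} obtain a rate that is nearly optimal among linear-span methods. For noiseless finite sums, accelerated variance reduction \cite{katyusha,varag} has ZO versions \cite{zovarag,zok,aivr}, and a distributed variance-reduced ZO method is given in \cite{zt}.

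Less is known about lower bounds. Dorn et al.\ \cite{dorn} proved that one smooth convex function needs $\Omega(d\min\{d,\varepsilon^{-1/2}\})$ exact values. The bounds of \cite{ws,as,scaman} count gradients or rounds and carry no factor $d$. The bit lower bounds of \cite{tl,ka} hold for arbitrary protocols but are logarithmic in $1/\varepsilon$. Those of \cite{huang,he} are polynomial in $1/\varepsilon$ but restrict the algorithm and use specially chosen compressors.

This paper determines, up to logarithms and in high dimension, the round complexity of the problem of \cite{hua}. Its contributions are the following.
\begin{enumerate}
\item Under the assumptions of \cite{hua}, we reduce the cumulative error to $\mathcal O(\sigma\sqrt{dT/n})$ plus a term bounded in $T$ (Theorem~\ref{upper}, Corollary~\ref{cum}). The leading term has no logarithm and does not depend on the compressor, the graph or the heterogeneity of the losses. In the transient, the costs of dimension and communication add.
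\item We prove that any interactive procedure must reveal $\Omega(d\sqrt{n/\varepsilon})$ nats about the local functions (Theorem~\ref{info}). This is the main technical result. To our knowledge it gives the first bit lower bound of order $d/\sqrt\varepsilon$ for unrestricted protocols, already for two agents.
\item We deduce lower bounds that match every term of the rate, both for general compressors and for $B$-bit links (Theorem~\ref{lower}, Corollary~\ref{minimax}).
\end{enumerate}

\textit{Notation:} $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, $e_l$ is a coordinate vector, and $\Pi_S$ is the projection onto $S$. The letters $c,C$ denote positive absolute constants whose values may change. Tildes on $\mathcal O$ and $\Theta$ hide logarithmic factors. Information is measured in nats.

\section{Problem Formulation and Preliminaries}
\subsection{Stochastic Distributed Constrained Optimization}
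The agents seek
\begin{equation}\label{prob}
f^*=\min_{x\in\Omega}f(x),\quad f=\frac1n\sum_{i=1}^nf_i,\quad f_i(x)=\E F_i(x,\xi_i).
\end{equation}
In one \emph{round}, each agent $i$ may draw a fresh independent sample $\xi_i$, evaluate $F_i(\cdot,\xi_i)$ at two points of $\Omega$, and then send one message to its neighbors.

\begin{assum}\label{a1}
The communication graph is undirected and connected, with diameter $D$.
\end{assum}
\begin{assum}
The set $\Omega\subset\mathbb R^d$ is closed and convex, and lies between the centered balls of radii $\underline R>0$ and $R$.
\end{assum}
\begin{assum}
On $\Omega$, each $F_i(\cdot,\xi)$ is convex and $L_f$-Lipschitz, and each $\nabla f_i$ is $L$-Lipschitz.
\end{assum}
\begin{assum}\label{a4}
$\E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$ in the interior of $\Omega$.
\end{assum}
\begin{rem}
These are the hypotheses of \cite[Thm.~1]{hua}, where $L,R,\sigma$ are written $L_m,\bar R,\hat\sigma$. We read the condition on $\underline R$ there as an inner radius, as its Lemma~1 requires. Sample functions need not be smooth, and the $f_i$ need not be similar.
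\end{rem}

For a horizon $T\ge3$, put
\begin{gather*}
\Lambda=\ln\Big(2ndT\Big(1+\frac{L_f}{LR}\Big)\Big),\quad
\epsilon=\frac{\min\{1,LR/L_f\}}{T^2},\\
\mu=\frac{\epsilon\underline R}{2\sqrt d},\quad \varrho=\frac{\epsilon R}{T},\quad \Omega_\epsilon=(1-\epsilon)\Omega .
\end{gather*}

\subsection{Stochastic Gradient Estimation}
We use cube smoothing \cite{gupal}. Let $u$ be uniform on $[-1,1]^d$, and let $f_i^\mu(x)=\E f_i(x+\mu u)$, with average $f^\mu$. For a coordinate $l$, let $u^\pm$ be $u$ with its $l$th entry set to $\pm1$. For $x\in\Omega_\epsilon$, one round yields
\begin{equation}\label{est}
\phi_{i,l}(x)=\frac{F_i(x+\mu u^+,\xi_i)-F_i(x+\mu u^-,\xi_i)}{2\mu}.
\end{equation}
Both points are feasible, since $\Omega$ contains the $\epsilon\underline R$-neighborhood of $\Omega_\epsilon$. Write $\mathcal D_i(w,x)=f_i^\mu(w)-f_i^\mu(x)-\ip{\nabla f_i^\mu(x)}{w-x}$.

\begin{lem}\label{lest}
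For $x,w\in\Omega_\epsilon$, we have $|\phi_{i,l}(x)|\le L_f$, $\E\phi_{i,l}(x)=\partial_lf_i^\mu(x)$, and
\begin{gather}
\sum\nolimits_l\operatorname{Var}\phi_{i,l}(x)\le\sigma_\mu^2:=\sigma^2+L^2R^2T^{-4},\label{var}\\
\|\nabla f_i^\mu(w)-\nabla f_i^\mu(x)\|^2\le4L\Lambda\mathcal D_i(w,x)+\frac{8L^2R^2}{T^4}.\label{coco}
\end{gather}
\end{lem}
\begin{IEEEproof}
The quotient \eqref{est} is the average of $\partial_lF_i(x+\mu u,\xi_i)$ over $u_l$. This gives the first two claims. By Jensen's inequality, the sum in \eqref{var} is at most $\E\|\nabla F_i(x+\mu u,\xi_i)-\nabla f_i^\mu(x)\|^2\le\sigma^2+L^2\mu^2d$.

Near $\Omega_\epsilon$, the function $f_i^\mu$ is $C^2$ with Hessian between $0$ and $LI$. Let $v=w-x$ and $H_t=\nabla^2f_i^\mu(x+tv)$. Then $\mathcal D_i=\int_0^1(1-t)v^\T H_tv\,dt$ and $\|H_tv\|^2\le Lv^\T H_tv$. By Cauchy--Schwarz, the integral of $\|H_tv\|$ over $[0,1-T^{-2}]$ is at most $(2L\mathcal D_i\ln T)^{1/2}$. The remaining interval contributes at most $2LR/T^2$.
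\end{IEEEproof}
We use \eqref{coco} because the usual inequality, without the logarithm, can fail for functions defined only on a convex subset \cite{drori}.

\subsection{Compression Operators}
\begin{assum}\label{a5}
One of the following holds.

(C) Messages are outputs of an operator $\mathcal C$ with $\E\|\mathcal C(v)/r-v\|^2\le(1-\omega)\|v\|^2$ for all $v\in\mathbb R^d$, conditionally on the past. Here $r>0$ and $\omega\in(0,1]$. We set $\tau_0=D/\omega$.

(B) Messages are arbitrary strings of $B\ge1$ bits. We set $\tau_0=D+d/B$.
\end{assum}
Model (C) is the compressor class of \cite{hua}. It allows bias, and dependence between agents within a round. The next lemma uses repeated compression, as in \cite{huang}.

\begin{lem}\label{lavg}
Suppose that agent $i$ holds $g_i$ with $\|g_i\|\le3dL_f$, and let $\bar g=\frac1n\sum_ig_i$. In $\tau\le C\Lambda\tau_0$ rounds, every agent can obtain $\hat g_i$ with $\E\|\hat g_i-\bar g\|^2\le(L\varrho/T^2)^2$.
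\end{lem}
\begin{IEEEproof}
Fix a breadth-first spanning tree. Pass partial sums up to the root, and then pass the total down.

In model (C), a vector $v$ crosses one level in $k_0$ rounds. Starting from $\hat v=0$, the sender transmits $\mathcal C(v-\hat v)$ and both ends add $\mathcal C(v-\hat v)/r$ to $\hat v$. The relative $L^2$ error is at most $\zeta=(1-\omega)^{k_0/2}$. If $\zeta\le1/(2n)$, every transmitted vector has $L^2$ norm at most $(1+\zeta)^{2D}3ndL_f\le9ndL_f$. At most $2n$ transmissions affect a given agent, so its average has $L^2$ error at most $18nd\zeta L_f$. Hence $k_0=\lceil C\Lambda/\omega\rceil$ suffices.

In model (B), round all coordinates to multiples of $L\varrho/(T^2\sqrt d)$. Each coordinate of a partial sum then takes $\mathcal O(\Lambda)$ bits. Pipelining the coordinates through the tree takes $\mathcal O(\Lambda(D+d/B))$ rounds.
\end{IEEEproof}

\section{An Accelerated Zeroth-Order Algorithm with Compressed Communication}
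A two-point estimator has variance of order $d\|\nabla f_i\|^2$, which need not vanish at the optimum. Algorithm~\ref{alg} removes this term with a local control variate $h_i$, as in \cite{sega,zok}. The agents sample coordinates independently, so the remaining variance is divided by $n$. The momentum follows Katyusha and Varag \cite{katyusha,varag}, and the resulting $\sqrt n$ gain parallels that of \cite{adiana}. The parameters are
\begin{gather*}
b=\max\{\tau,\lceil\Lambda d/\sqrt n\rceil\},\quad J=\lceil d/b\rceil,\quad S=\lfloor T/(3Jb)\rfloor,\\
N=SJ,\quad \mathcal L=64L+\frac\sigma R\sqrt{\frac{dN^3}{nb}},\quad c_J=2-\frac1J,\\
\alpha_s=\frac{2}{\max\{8,s-\lfloor S/2\rfloor\}},\quad\theta_s=\frac{c_J\alpha_s}J,\quad p_s=\frac1J-\theta_s.
\end{gather*}

\begin{algorithm}
\caption{Accelerated compressed ZO method, agent $i$}\label{alg}
$w_i=z_i=0$\;
\For{$s=1,\dots,S$}{
$h_i=(\phi_{i,l}(w_i))_{l=1}^d$ and $y_{i,0}=w_i$\;
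\For{$t=1,\dots,J$}{
$x_i=\theta_sz_i+p_sw_i+(1-1/J)y_{i,t-1}$\;
draw $l_1,\dots,l_b$ independently and uniformly\;
$g_i=h_i+\frac db\sum_{j=1}^b(\phi_{i,l_j}(x_i)-h_{i,l_j})e_{l_j}$\;
obtain $\hat g_i$ by Lemma~\ref{lavg}\;
$z_i\leftarrow\Pi_{\Omega_\epsilon}[z_i-\hat g_i/(\theta_s\mathcal L)]$\;
$y_{i,t}=\theta_sz_i+p_sw_i+(1-1/J)y_{i,t-1}$\;
}
$w_i\leftarrow c_J^{-1}[\frac1J\sum_{t=1}^Jy_{i,t}+(1-1/J)y_{i,J}]$\;
}
output $\hat x_i=w_i$\;
\end{algorithm}

An epoch takes $d+J(b+\tau)\le3Jb$ rounds, so the algorithm stops within $T$ rounds. Since $p_s\ge1/(2J)$, all iterates are convex combinations of points of $\Omega_\epsilon$. Also $\|g_i\|\le3dL_f$, so Lemma~\ref{lavg} applies.

\section{Main Results}
\subsection{Convergence Analysis for Smooth Functions}
\begin{thm}\label{upper}
Under Assumptions \ref{a1}--\ref{a5}, every agent's output satisfies
\begin{align}\label{rate}
\E f(\hat x_i)-f^*\le C\bigg(&\sigma R\sqrt{\frac d{nT}}+\frac{LR^2b^2}{T^2}\nonumber\\
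&+L_fR\,e^{-cT/(d+b)}\bigg),
\end{align}
where $b\le C\Lambda(d/\sqrt n+\tau_0)$.
\end{thm}

For the proof, let $x,y,z,w$ be virtual iterates that follow Algorithm~\ref{alg} with $\hat g_i$ replaced by $\bar g$, the exact average of the agents' actual estimates. Let $e=\bar g-\nabla f^\mu(x)$ and $\mathcal D=\frac1n\sum_i\mathcal D_i(w,x)$. The following lemma is proved in Appendix~A.

\begin{lem}\label{lerr}
Every local iterate is within $\varrho$ of its virtual counterpart in $L^2$. At every step, the conditional mean of $e$ given the past has $L^2$ norm at most $L\varrho$, and
\[
\frac{\E\|e\|^2}{\mathcal L}\le\frac{\E\mathcal D}{2J}+\frac{5d\sigma^2}{nb\mathcal L}+\frac{CLR^2}{T^4}.
\]
\end{lem}

\begin{IEEEproof}[Proof of Theorem \ref{upper}]
If $S=0$, the last term of \eqref{rate} covers the error of the output $0$. Assume $S\ge1$, so that $T/(6b)\le N\le T$. Let $x^*$ be optimal, $u=(1-\epsilon)x^*$, and $\Delta(y)=\E f^\mu(y)-f^\mu(u)$.

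Consider one step $z\to z^+$, and drop the index $s$. Since $y_t=x+\theta(z^+-z)$, smoothness gives
\[
f^\mu(y_t)\le f^\mu(x)+\theta\ip{\nabla f^\mu(x)}{z^+-z}+\tfrac{L\theta^2}2\|z^+-z\|^2.
\]
The projection step gives
\[
\theta\ip{\bar g}{z^+-u}\le\tfrac{\theta^2\mathcal L}2\big(\|z-u\|^2-\|z^+-u\|^2-\|z^+-z\|^2\big).
\]
By Young's inequality,
\[
-\theta\ip e{z^+-z}\le\tfrac{\theta^2\mathcal L}4\|z^+-z\|^2+\|e\|^2/\mathcal L.
\]
By convexity and the definition of $x$,
\begin{align*}
&f^\mu(x)+\theta\ip{\nabla f^\mu(x)}{u-z}\\
&\quad\le\theta f^\mu(u)+p(f^\mu(w)-\mathcal D)+(1-1/J)f^\mu(y_{t-1}).
\end{align*}
Combine these four inequalities and take expectations. The terms in $\|z^+-z\|^2$ have a nonpositive sum because $\mathcal L\ge2L$. By Lemma~\ref{lerr}, $|\E\ip e{z-u}|\le2RL\varrho$, and $-p\,\E\mathcal D$ absorbs $\E\mathcal D/(2J)$. Therefore
\begin{align*}
\Delta(y_t)\le{}&(1-1/J)\Delta(y_{t-1})+p\Delta(w)+\nu\\
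&+\tfrac{\theta^2\mathcal L}2\E\big(\|z-u\|^2-\|z^+-u\|^2\big),
\end{align*}
with $\nu=5d\sigma^2/(nb\mathcal L)+CLR^2T^{-3}$.

Let $\Delta_s$ and $\pi_s$ be the values of $\Delta(w)$ and $\E\|z-u\|^2$ after epoch $s$. Summing over the epoch, and using $y_0=w$ and convexity, we get
\[
\Delta_s\le(1-\alpha_s)\Delta_{s-1}+\frac{c_J\alpha_s^2\mathcal L}{2J^2}(\pi_{s-1}-\pi_s)+J\nu.
\]
We have $\alpha_s^2\ge(1-\alpha_s)\alpha_{s-1}^2$, so the weights $\alpha_s^2\prod_{s'>s}(1-\alpha_{s'})$ are nondecreasing. Also $0\le\pi_s\le4R^2$, $\alpha_S\le4/S$ and $\Delta_0\le L_fR$. Summation by parts gives
\[
\Delta_S\le(3/4)^{\lfloor S/2\rfloor}L_fR+64\mathcal LR^2/N^2+N\nu.
\]
Substituting $\mathcal L$ and using $Jb\le d+b$ bounds this by the right side of \eqref{rate}. Passing from $f^\mu,u,w$ to $f,x^*,w_i$ costs at most $L_f(2\mu\sqrt d+\epsilon R+\varrho)\le3LR^2/T^2$.
\end{IEEEproof}

The next statement uses the performance measure of \cite{hua}.

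\begin{corollary}\label{cum}
Run Algorithm~\ref{alg} successively with horizons $3,6,12,\dots$. Let $x_{i,k}$ be agent $i$'s latest output at round $k$, initially $0$. Then
\[
\sum_{k=1}^T\E[f(x_{i,k})-f^*]\le C\sigma R\sqrt{dT/n}+C_T,
\]
where $\sup_TC_T<\infty$ and $C_T\le C(L_fR+LR^2)(d+b)$. The same bound holds for the network average $\bar x_k$.
\end{corollary}
\begin{IEEEproof}
At round $k\ge3$, the latest completed horizon is at least $k/4$. Sum \eqref{rate}, using the trivial bound $2L_fR$ for $k\le b$. Since $b$ grows logarithmically with the horizon, the last two terms form convergent series. Convexity gives the claim for $\bar x_k$.
\end{IEEEproof}

\subsection{An Information Lower Bound}
Consider $m\ge2$ players, where $m$ divides $d$. Player $i$ holds an orthogonal projection $P_i$ of rank $d/m$, and the $P_i$ are independent and uniformly distributed. For an integer $K$, define on the unit ball
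\begin{equation}\label{hard}
g(x)=\frac12\sum_{i=1}^mx^\T P_ix-\beta\ip{e_1}x,\qquad\beta=18K^{-3/2}.
\end{equation}

A \emph{protocol} is a finite sequence of public messages $Y=(Y_t)$. The speaker $i_t$ is determined by the earlier messages. Given these and all inputs, the law of $Y_t$ depends on the inputs only through $P_{i_t}$. The output $\hat x$ is a function of $Y$ with $\|\hat x\|\le1$. Messages may be bits, noisy measurements or anything else.

\begin{thm}\label{info}
Let $K\ge C$ and $d\ge(mK)^C$. If the mutual information $\mathcal I=I(P_1,\dots,P_m;Y)$ is at most $c\,mdK$, then
\[
\mathbb P\Big\{g(\hat x)-\min_{\|x\|\le1}g(x)\ge K^{-2}\Big\}\ge0.8.
\]
\end{thm}
\begin{rem}
The proof, in Appendix~B, builds a dual certificate while the protocol runs, by a non-backtracking recursion on the posterior means. A conservation law shows that the squared norm of the certificate grows by a constant only at the price of $\Omega(md)$ nats. Hard instances with a random spectrum reaching zero were used for gradient queries in \cite{bhsw}. Our first step, conditioning until the posterior covariance is small, is a form of the pinning technique of \cite{rt,eldan}.
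\end{rem}

\subsection{Minimax Complexity}
Let $\Omega$ be the ball of radius $R$, and let $\kappa=LR^2/\varepsilon$. An algorithm is \emph{$\varepsilon$-accurate} if a designated agent's output has expected error at most $\varepsilon$ on every instance satisfying Assumptions \ref{a1}--\ref{a4}. It may use shared randomness and unlimited computation.

Let $D_*$ be the largest distance between two sets of at least $n/4$ agents. Let $\chi$ be the smallest number of edges in a cut with at least $n/4$ agents on each side.

\begin{thm}\label{lower}
Suppose that $n\ge2$, $L_f\ge\max\{LR,\sigma\}$, $\kappa\ge Cn$ and $d\ge(L_fR/\varepsilon)^C$. Every $\varepsilon$-accurate $T$-round algorithm obeys the following.
\begin{enumerate}
\item Even with unlimited communication,
\[
T\ge c\Big(\frac{d\sigma^2R^2}{n\varepsilon^2}+\frac{d\sqrt\kappa}{\sqrt n\,\ln\kappa}\Big).
\]
\item In model (B), $T\ge c\,d\sqrt\kappa/(\chi B)$, even if each agent is given $f_i$ explicitly.
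\item If $d\ge(L_fR/\varepsilon)^C\ln(e/\omega)$, then $T\ge cD_*\sqrt\kappa/\omega$ for some compressor in model (C). With $\omega=1$ this also holds in model (B).
\end{enumerate}
Moreover, if each agent is given $f_i$ and all messages are written on a public board, an $\varepsilon$-accurate protocol needs $c\,d\sqrt{n\kappa}$ bits in the worst case.
\end{thm}

The proof is in Appendix~C. Theorems \ref{upper} and \ref{lower} together give the following.

\begin{corollary}\label{minimax}
Under the hypotheses of Theorem~\ref{lower}, including that of item 3, the optimal number of rounds is
\[
\widetilde\Theta\bigg(\frac{d\sigma^2R^2}{n\varepsilon^2}+\Big(\frac d{\sqrt n}+\tau_0\Big)\sqrt{\frac{LR^2}\varepsilon}\bigg).
\]
In model (C), this holds for the worst compressor on every graph with $D_*\ge cD$, such as paths, rings, square grids and complete graphs. In model (B), it holds if also $\chi\le C$, as on paths and rings.
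\end{corollary}

\begin{rem}
The statistical term enjoys a speedup by $n$, but the optimization term only by $\sqrt n$. The bound for a public board is also tight up to logarithms. Indeed, in Algorithm~\ref{alg} each agent can post every rounded value \eqref{est} with its index, using $\mathcal O(\Lambda)$ bits per round. This replaces Lemma~\ref{lavg} with $\tau=1$, and for $\sigma=0$ it costs $\widetilde{\mathcal O}(d\sqrt{n\kappa})$ bits in total.
\end{rem}
\begin{rem}
Theorem~\ref{upper} holds in every dimension. It concerns a new algorithm, which uses a spanning tree and knows the problem constants. The lower bounds need polynomially large dimension, and we have not optimized the exponent. Logarithmic gaps remain in the transient terms, and the communication term is matched only on the graphs described in Corollary~\ref{minimax}.
\end{rem}

\section*{Appendix}
We use three standard facts.

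\noindent\textbf{Fact 1} \cite[Ch.~5]{meckes}\textbf{.} If $O$ is uniform on $SO(d)$, $d\ge3$, and $F$ is $\ell$-Lipschitz in Frobenius norm, then $\E e^{F(O)-\E F(O)}\le e^{C\ell^2/d}$.

\noindent\textbf{Fact 2} (Donsker--Varadhan)\textbf{.} For probability laws $\mathsf p,\mathsf q$, we have $\E_{\mathsf p}F\le\mathrm{KL}(\mathsf p\|\mathsf q)+\ln\E_{\mathsf q}e^F$. In particular, every event $\mathcal B$ satisfies $\mathsf p(\mathcal B)\ln(1/\mathsf q(\mathcal B))\le\mathrm{KL}(\mathsf p\|\mathsf q)+\ln2$.

\noindent\textbf{Fact 3} \cite{de,ds}\textbf{.} Let $A\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1/d)$ entries. Then $A=U\Gamma V^\T$ with $U,V$ orthogonal, $Ve_1=e_1$, and $\Gamma$ upper bidiagonal. The entries $\sqrt d\,\Gamma_{jj}$ and $\sqrt d\,\Gamma_{j,j+1}$ have chi distributions with $d-j+1$ and $d-j$ degrees of freedom. A fixed block of $d/m$ rows has smallest singular value at least $1-m^{-1/2}-t$, except with probability $e^{-dt^2/2}$. A symmetric Gaussian matrix $W$ with $\ip QW\sim\mathcal N(0,\|Q\|_F^2/d)$ for all symmetric $Q$ has $\|W\|\le2$, except with probability $2e^{-cd}$.

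\subsection{Proof of Lemma \ref{lerr}}
Since $\theta_s\ge1/(4N)$, every step size is at most $T/L$. Projections are nonexpansive, so each step increases the $L^2$ distance between $z_i$ and $z$ by at most $\varrho/T$. There are at most $T$ steps. The other iterates are the same convex combinations of past values of $z_i$ and of $z$, respectively. This proves the first claim.

Given the past, the $g_i$ are independent with means $\nabla f_i^\mu(x_i)$. This proves the second claim. By \eqref{var}, the conditional variance of $g_i$ is at most $\frac db(\|\nabla f_i^\mu(x_i)-h_i\|^2+\sigma_\mu^2)$. Inserting the gradients at $x$, $w$ and $w_i$ gives
\begin{align*}
&\E\|\nabla f_i^\mu(x_i)-h_i\|^2\\
&\quad\le4\big(\E\|\nabla f_i^\mu(x)-\nabla f_i^\mu(w)\|^2+2L^2\varrho^2+\sigma_\mu^2\big).
\end{align*}
By \eqref{coco} and $d\le nb$,
\[
\E\|e\|^2\le\frac d{nb}\big(16L\Lambda\,\E\mathcal D+5\sigma^2\big)+CL^2R^2T^{-4}.
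\]
Finally, $J\le1+d/b$ and $b\ge\Lambda d/\sqrt n$ imply $dJ\Lambda/(nb)\le2$. Dividing by $\mathcal L\ge64L$ finishes the proof.

\subsection{Proof of Theorem \ref{info}}
Put $X_i=P_i-I/m$, $\rho=m/(m-1)\le2$ and $k=\lfloor K/6000\rfloor$. Fact~1 gives, for every matrix $\Theta$,
\begin{equation}\label{sg}
\E e^{\ip\Theta{X_i}}\le e^{C\|\Theta\|_F^2/d}.
\end{equation}
If $U$ is a subspace of dimension at most $d/2$ and $\Theta=\Pi_{U^\perp}\Theta\Pi_U$, we also have
\begin{equation}\label{sn}
\E\exp\big(\ip\Theta{P_i}-C\|\Theta P_i\|_F^2/d\big)\le1.
\end{equation}
To see this, replace $P_i$ by $OP_iO^\T$, where $O$ is a uniform rotation fixing $U$ pointwise. The norm $\|\Theta P_i\|_F$ is unchanged. The inner product becomes $\ip{\Theta P_i}O$, which has mean zero in $O$, and Fact~1 applies on $U^\perp$.

Let $\mathcal F_t$ be generated by the first $t$ messages, let $t_*$ be the final time, and let $M_i(t)=\E[X_i\mid\mathcal F_t]$. By induction, the posterior law of the inputs is a product, and step $t$ changes only the speaker's factor. Apply Fact~2 to the final posterior and the prior, using \eqref{sg} with $\Theta_i=c\,dM_i(t_*)$. This gives
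\begin{equation}\label{hs}
h:=\sum\nolimits_i\E\|M_i(t_*)\|_F^2\le C\mathcal I/d.
\end{equation}

\textit{Step 1: Making the posterior covariance small.}
Let $\lambda=d^{-1/2}$. We enlarge the messages so that, at all times and for all $i$ and $Q$,
\begin{equation}\label{pin}
\operatorname{Var}(\ip Q{P_i}\mid\mathcal F_t)\le\lambda\|Q\|_F^2.
\end{equation}
This holds at $t=0$ by \eqref{sg}. After each original message, as long as \eqref{pin} fails for the speaker, choose a violating $Q$ with $\|Q\|_F=1$ as a function of the past. The speaker then announces which cell of a grid of mesh $\sqrt\lambda$ contains $\ip Q{P_i}$. These announcements are appended to the current message, and the original protocol ignores them.

Each announcement has at most $4d$ values and leaves variance at most $\lambda/4$ in direction $Q$. It therefore raises $\|M_i\|_F^2$ by at least $3\lambda/4$ in conditional expectation. The expected number of announcements is thus at most $2h'/\lambda$, where $h'\le d$ is the quantity in \eqref{hs} for the enlarged protocol. Their timing is determined by the past. Hence the new information $\mathcal I'$ is finite and satisfies
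\[
\mathcal I'\le\mathcal I+2h'\lambda^{-1}\ln(4d)\le\mathcal I+C\mathcal I'd^{-1/2}\ln d,
\]
so $\mathcal I'\le2\mathcal I$. From now on we use the enlarged protocol. For small $c$, it has $h\le mK$.

\textit{Step 2: The certificate.}
Write $\Delta$ for the increment in one step. Define vector martingales by $o_i(0)=0$ and
\begin{align*}
a_i(t)&=e_1+\sum\nolimits_{l\ne i}o_l(t),\\
\Delta o_i(t)&=-\rho\,\Delta M_i(t)\,a_i(t-1).
\end{align*}
When player $i$ speaks, $a_i$ and all $o_l$ with $l\neq i$ stay fixed. Let $q(t)=\sum_i\|o_i(t)\|^2$.

Stop all processes at the first time $t_\dagger$ at which $q\ge15k$, or $\sum_i\|M_i\|_F^2>100mK$, or $t=t_*$. By Doob's inequality, the second condition occurs with probability at most $0.01$. For $0\le j\le k$, let $t_j$ be the first time at which $q\ge15j$, capped at $t_\dagger$.

Call a quantity \emph{polynomial} if it is at most $(mK)^C$. Since $\|\Delta M_i\|\le1$, all $o_i$ and $a_i$ have polynomial norm up to and including $t_\dagger$. We write $\xi\approx\xi'$ if $\|\xi-\xi'\|\le(mK)^Cd^{-c}$ outside an event of probability at most $(mK)^Cd^{-c}$. Polynomially many such relations can be combined, and multiplied by polynomial quantities. Our assumption on $d$ makes the errors and exceptional probabilities smaller than any fixed power of $1/(mK)$ that we need.

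\textit{Step 3: Increments are nearly orthogonal to the past.}
Let $Z$ be a matrix martingale such that $\|Z_t\|_F$ is polynomial for $t<t_\dagger$ and $\E\|Z_{t_\dagger}\|_F^2$ is polynomial. We claim that
\begin{equation}\label{fresh}
\E\sum\nolimits_{t\le t_\dagger}\|Z_{t-1}\Delta o_i(t)\|^2\le(mK)^Cd^{-1/4}.
\end{equation}
Cut time into intervals, ending an interval as soon as the martingale $(Z,o_1,\dots,o_m)$ has moved by $\zeta=d^{-1/8}$ in Frobenius norm since its start. By orthogonality of increments, the expected number of intervals is at most $(mK)^C/\zeta^2$. For a step $t$ in an interval starting at $t'$,
\begin{align*}
\|Z_{t-1}\Delta o_i(t)\|^2\le{}&8\|Z_{t'}\Delta M_i(t)a_i(t')\|^2\\
&+(mK)^C\zeta^2\|\Delta M_i(t)\|_F^2.
\end{align*}
Given $\mathcal F_{t'}$, the expected sum of the first terms is at most
\[
8\,\E\big[\|Z_{t'}(X_i-M_i(t'))a_i(t')\|^2\mid\mathcal F_{t'}\big]\le(mK)^C\lambda,
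\]
by \eqref{pin} applied to each row of $Z_{t'}$. The second terms have total expectation at most $(mK)^C\zeta^2h$. The sum is at most $(mK)^C(\lambda/\zeta^2+\zeta^2)$, which proves \eqref{fresh}.

By Doob's inequality, partial sums of $Z_{t-1}\Delta o_i(t)$ over any predictable set of steps are $\approx0$, uniformly in time. We obtain, uniformly in $t\le t_\dagger$,
\begin{gather}
\rho M_i(t)a_i(t)+o_i(t)\approx0,\label{r1}\\
\ip{e_1}{o_i(t)}\approx0,\qquad\ip{o_l(t)}{o_i(t)}\approx0\quad(l\ne i),\label{r2}\\
\ip{o_l(t_j)}{o_i(t)-o_i(t_j)}\approx0\quad(t\ge t_j,\ \text{all }l,i).\label{r3}
\end{gather}
For \eqref{r1}, the left side is unchanged when $i$ speaks, and changes by $\rho M_i(t-1)\Delta o_l(t)$ when $l\ne i$ speaks, so we take $Z=M_i$. For \eqref{r2}, take $Z=e_1^\T$ or $Z=o_l^\T$, and recall that $o_i$ and $o_l$ never move together. For \eqref{r3}, take $Z_t=o_l(\min\{t,t_j\})^\T$.

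\textit{Step 4: A conservation law.}
Put $v_i=\|a_i\|^2/(m-1)-\|o_i\|^2$. By \eqref{r2}, uniformly in time,
\begin{equation}\label{cons}
\sum\nolimits_i\|a_i\|^2\approx m+(m-1)q,\qquad\sum\nolimits_iv_i\approx\rho.
\end{equation}
Since $0\preceq M_i+I/m\preceq I$,
\begin{equation}\label{sq}
\rho^2M_i^2\preceq\frac I{m-1}+\rho^2\Big(1-\frac2m\Big)M_i,
\end{equation}
and equality holds with $X_i$ in place of $M_i$. By \eqref{r1} and \eqref{r2}, $a_i^\T M_ia_i\approx0$. Then \eqref{r1} and \eqref{sq} give $v_i\ge0$ up to a negligible error, and \eqref{cons} gives $v_i\le2$ in the same sense. When $i$ speaks, $q$ rises by the fall in $v_i$. Thus $q$ rises by at most $3$ in any step.

Define $\eta_i^j=\rho X_ia_i(t_j)+o_i(t_j)$. By \eqref{pin} and \eqref{r1},
\begin{equation}\label{r4}
\ip u{\eta_i^j}\approx0
\end{equation}
for every $\mathcal F_{t_j}$-measurable $u$ of polynomial norm. Take $u=a_i(t_j)$ and $u=o_i(t_j)$, and use the equality case of \eqref{sq}. At time $t_j$ this gives $a_i^\T X_ia_i\approx0$ and $\|\eta_i^j\|^2\approx v_i$. Hence
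\begin{equation}\label{flux}
\sum\nolimits_i\|\eta_i^j\|^2\approx\rho\le2.
\end{equation}

\textit{Step 5: Growth of the certificate costs information.}
We show that the event $\mathcal A=\{q(t_\dagger)\ge15k\}$ is unlikely. Let $o_i^j$, $a_i^j$ and $q^j$ be the increments of $o_i$, $a_i$ and $q$ from $t_{j-1}$ to $t_j$. The following relations hold on $\mathcal A$, outside a negligible event.

By Step~4, $12\le q^j\le18$. By \eqref{r2} and \eqref{r3}, the vectors $e_1$ and $o_i^j$ have pairwise inner products $\approx0$. Consequently
\[
\sum\nolimits_i\|o_i^j\|^2\approx q^j,\qquad\|a_i^j\|^2+\|o_i^j\|^2\approx q^j.
\]
The increment of $v_i$ is $\approx\|a_i^j\|^2/(m-1)-\|o_i^j\|^2$ and is at least $-2$, up to a negligible error. It follows that $4\le\|a_i^j\|^2\le19$. With $U_i=\operatorname{span}\{a_i^1,\dots,a_i^k\}$, near-orthogonality then gives $\Pi_{U_i}o_i^j\approx0$.

We have $\rho X_ia_i^j=\eta_i^j-\eta_i^{j-1}-o_i^j$. By \eqref{r4}, \eqref{flux} and Cauchy--Schwarz,
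\begin{align*}
-\rho\sum\nolimits_i\ip{o_i^j}{X_ia_i^j}&\approx q^j+\sum\nolimits_i\ip{o_i^j}{\eta_i^{j-1}}\ge7,
\end{align*}
because $q^j-\sqrt{2q^j}\ge12-\sqrt{24}>7.1$. Also, \eqref{r4} with $u=a_i(t_{j-1})$ gives $a_i(t_{j-1})^\T X_ia_i(t_j)\approx0$. Together with Step~4, this yields $(a_i^j)^\T P_ia_i^j\approx\|a_i^j\|^2/m$.

Define the matrices $\Theta_i=-\sum_j\Pi_{U_i^\perp}o_i^j(a_i^j)^\T$, which depend only on the messages. The preceding estimates show that $\mathcal A$ is contained, up to a negligible event, in
\[
\mathcal B=\Big\{\sum_i\ip{\Theta_i}{P_i}\ge3k,\ \ \sum_i\|\Theta_iP_i\|_F^2\le\frac{400k}m\Big\}.
\]
Suppose that the inputs were independent of the messages. Applying \eqref{sn} to each $\theta\Theta_i$ would bound the probability of $\mathcal B$ by $\exp(-3\theta k+400C\theta^2k/(md))$. For a suitable $\theta$ proportional to $md$, this is $e^{-c'mdk}$ with $c'>0$ absolute. Under the true law, Fact~2 therefore gives $\mathbb P(\mathcal B)\le(\mathcal I'+\ln2)/(c'mdk)$. If the constant $c$ in the theorem is small enough, $\mathbb P(\mathcal A)\le0.05$.

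\textit{Step 6: Conclusion.}
With probability at least $0.94$, we have $t_\dagger=t_*$ and $q(t_*)<15k$. At that time \eqref{r1} gives
\[
\sum\nolimits_i(M_i+I/m)a_i\approx\sum\nolimits_i(a_i/m-o_i/\rho)=e_1.
\]
By \eqref{pin}, $\ip{e_1}{\hat x}\approx\sum_i\hat x^\T P_ia_i$. By \eqref{pin} and \eqref{cons}, $\sum_ia_i^\T P_ia_i\approx1+q/\rho\le16k$. Let $E=\sum_i\hat x^\T P_i\hat x$. Cauchy--Schwarz gives $\ip{e_1}{\hat x}\le4\sqrt{kE}$ up to a negligible error. Since $E/2-4\beta\sqrt{kE}\ge-8\beta^2k\ge-K^{-2}/2$, we conclude that $g(\hat x)\ge-K^{-2}$ with probability at least $0.9$.

It remains to bound the minimum. Realize $P_i$ as the projection onto the row space of the $i$th block of $d/m$ rows of the matrix $A$ in Fact~3. With probability at least $0.9$, all blocks have smallest singular value at least $1/4$, and the bidiagonal entries in the first $K$ rows of $\Gamma$ are within $1/(10K)$ of $1$. Then $\sum_iP_i\preceq16A^\T A$. The vector
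\[
x=K^{-3/2}\sum\nolimits_{j=1}^K(-1)^{j-1}(K+1-j)Ve_j
\]
has $\|x\|\le1$, $\ip{e_1}x=K^{-1/2}$ and $\|Ax\|^2\le2K^{-2}$. So $g(x)\le16K^{-2}-18K^{-2}=-2K^{-2}$, which proves the theorem.

\subsection{Proof of Theorem \ref{lower}}
Rescale so that $R=1$. We use random instances, so we may fix the algorithm's own random choices. When applying Theorem~\ref{info}, we use only the first $m\lfloor d/m\rfloor\ge d/2$ coordinates. Let $\varphi_i(x)=\frac12x^\T P_ix-\beta\ip{e_1}x/m$, so that $g=\sum_i\varphi_i$.

\textit{Bits.} Take $m=n$, $f_i=L\varphi_i/2$ and $K=\lfloor\sqrt{\kappa/(8n)}\rfloor$. These functions are convex, $L$-smooth and $L$-Lipschitz on the ball. Let the designated agent finally post its output, rounded to a net of mesh $1/(4mK^2)$. This changes $g$ by at most $K^{-2}/2$. It adds at most $d\ln(12mK^2)$ nats, a small fraction of $mdK$ for large $K$. If fewer than $c\,ndK$ bits were sent, Theorem~\ref{info} gives an error of at least $L/(4nK^2)\ge2\varepsilon$ with probability $0.8$. This proves the last assertion.

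For item 2, take $m=2$ and $K=\lfloor\sqrt{\kappa/32}\rfloor$. Give $L\varphi_1/2$ to $\lceil n/4\rceil$ agents on one side of the cut, $L\varphi_2/2$ to as many on the other side, and zero to the rest. Each player simulates one side, and they exchange at most $2\chi BT$ bits. If this is below $c\,dK$, the same argument gives an error of at least $L/(16K^2)\ge2\varepsilon$ with probability $0.8$.

\textit{Exact function values.} Take $m=n$, $K=\lfloor\sqrt{\kappa/(8n)}\rfloor$ and $\gamma=1/(4nK^2)$. Let $W_i$ be independent copies of $W$ from Fact~3, and use the noiseless oracles
\[
F_i(x)=\tfrac L2\big[\varphi_i(x)+\tfrac\gamma2x^\T(W_i+2I)x\big].
\]
When all $\|W_i\|\le2$, the instance is admissible and the added terms sum to a value in $[0,K^{-2}/2]$ on the ball.

A query at $x$ reveals only $\ip{xx^\T}{P_i+\gamma W_i}$. Suppose $T\le dK$, and let $N_q=2nT$. By Gram--Schmidt, we may assume that the $t$th answer is $\ip{Q_t}{X_{i_t}+\gamma W_{i_t}}$, where each agent's symmetric matrices $Q_t$ are orthonormal. A redundant query is replaced by an arbitrary new direction. Given the inputs and the past, this answer is $\xi_t=\ip{Q_t}{X_{i_t}}$ plus $\mathcal N(0,\gamma^2/d)$ noise. The answers thus form a protocol. The Gaussian channel bound and concavity give
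\[
\mathcal I\le\frac{N_q}2\ln\Big(1+\frac{d\,\E\|\xi\|^2}{\gamma^2N_q}\Big)<\infty.
\]
For fixed $Q_t$ and inputs drawn from the prior, \eqref{sg} implies $\E e^{cd\|\xi\|^2}\le e^{N_q}$. This follows by writing $e^{cd\|\xi\|^2}=\E_Ge^{\sqrt{2cd}\ip G\xi}$ with $G$ standard Gaussian. Fact~2 now gives $cd\,\E\|\xi\|^2\le\mathcal I+N_q$. The two bounds together imply $\mathcal I\le CN_q\ln(1/\gamma)\le CnT\ln\kappa$.

If $T\le c\,dK/\ln\kappa$, Theorem~\ref{info} applies. With probability at least $0.7$, the instance is admissible and the error is at least $L/(4nK^2)\ge2\varepsilon$. This proves the second term of item 1.

\textit{Sampling noise.} This argument adapts \cite{duchi}. If $\sigma<32\varepsilon$, the first term of item 1 is dominated by the second. Otherwise let $a=8\varepsilon$, $\vartheta\sim\mathcal N(0,a^2I/d)$, and $F_i(x,\xi)=\ip\xi x$ with $\xi\sim\mathcal N(\vartheta,\sigma^2I/(16d))$. Each sample reveals a projection $\Pi_t\xi$ of rank at most two. So the posterior precision of $\vartheta$ is $da^{-2}I+16d\sigma^{-2}\sum_t\Pi_t$.

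Since $(I+H)^{-1}\succeq I-H$ for $H\succeq0$, the posterior mean has second moment at most $32nTa^4/(d\sigma^2)$. This is at most $a^2/16$ when $T\le d\sigma^2/(512na^2)$. The expected error is then at least $\E\|\vartheta\|-a/4\ge4\varepsilon$.

To make the instance admissible, condition on $\|\vartheta\|\le2a$ and on $\|\xi-\vartheta\|\le\sigma/2$ for every sample. Then $\|\xi\|\le\sigma\le L_f$, and the mean of $\xi$ is still $\vartheta$. The law changes by at most $(nT+1)e^{-cd}$ in total variation, which is negligible.

\textit{Delays.} For item 3 we adapt the chain arguments of \cite{as,ws,scaman,huang}. In each round, one coin common to all links decides whether $\mathcal C(v)=v$, with probability $\omega$, or $\mathcal C(v)=0$. This satisfies (C) with $r=1$.

Let $K=\lfloor\sqrt{\kappa/256}\rfloor$, and let $v_1,\dots,v_K$ be a uniformly random orthonormal family. Put $z_0=K^{-1/2}$, $z_j=\ip{v_j}x$, $\varsigma=K^{-3/2}/4$, and
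\[
\ell_j(x)=\tfrac12\big(|z_j-z_{j+1}|-\varsigma\big)_+^2,\qquad0\le j<K.
\]
Choose two sets of $\lceil n/4\rceil$ agents at distance at least $D_*$. Each agent of the first set holds $\frac L4\sum_{j\text{ even}}\ell_j$, each agent of the second holds $\frac L4\sum_{j\text{ odd}}\ell_j$, and the rest hold zero. The instance is admissible and $f^*=0$. If $|z_K|\le\varsigma/2$, Jensen's inequality gives $\sum_j\ell_j\ge1/(8K^2)$, so $f\ge2\varepsilon$.

Divide time into phases $0,1,\dots$, each ending with its $D_*$th successful exchange. If $T\le(K-1)D_*/(4\omega)$, Markov's inequality shows that the run ends by phase $K-2$ with probability at least $3/4$.

Consider an auxiliary run in which, during phase $j$, the oracles omit all $\ell_{j'}$ with $j'>j$. Given the coins, everything up to the end of phase $j$ depends only on $v_1,\dots,v_{j+1}$. Moreover, the phase-$j$ queries of the holders of $\ell_{j+1}$ depend only on $v_1,\dots,v_j$. This is because $v_{j+1}$ first appears in that phase, at distance at least $D_*$ from them.

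Thus every query at which $\ell_{j'}$ is omitted is chosen without $v_{j'}$ and $v_{j'+1}$. An output produced by phase $K-2$ is chosen without $v_K$. By concentration on the sphere, all the corresponding inner products are at most $\varsigma/2$ in absolute value, except with probability $CnTKe^{-cd/K^3}\le0.05$. In that case all omitted terms vanish, so the auxiliary and true runs coincide. The error is therefore at least $2\varepsilon$ with probability at least $0.7$, which proves item 3.

\end{document}
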